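\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\states}{\mathcal{S}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\curve}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathit{Cost}}
\newcommand{\prune}{\mathit{prune}}
\newcommand{\expl}{\mathit{expl}}
\newcommand{\tact}{\theta_{\mathit{act}}}

\title{Soundness of Threshold UCT: A Short Proof with a Fixed Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Markov decision processes (CMDPs) model agents that seek reward under a limit on their expected cost. Threshold UCT (T-UCT), due to Kure\v{c}ka, Nevyho\v{s}t\v{e}n\'y, Novotn\'y, and Un\v{c}ovsk\'y, is a tree search planner for CMDPs. Its main guarantee is that, with enough search, it exceeds a feasible limit by at most $\varepsilon$. The existing proof tracks estimation errors through several case distinctions and controls the failure probability of every search phase. We give a shorter proof. One inequality, valid whether or not the current threshold looks feasible, covers all three update rules. Fixing the planner's random seed reduces the probabilistic analysis to the first search phase. The theorem then follows by an induction without cases.
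\end{abstract}

\section{Introduction}

\paragraph{Safe Planning and T-UCT}
An agent whose expected cost must stay below a threshold $\Delta$ has to decide, after every random outcome, how much of its budget is left. T-UCT \citep{tuct} makes this decision online. It runs Monte Carlo tree search (MCTS) in the style of UCT \citep{uct}, stores a curve of cost-payoff trade-offs in each node, and reads both its actions and its next thresholds from these curves. The main theorem about T-UCT is its $\varepsilon$-soundness: if some policy meets the threshold, then T-UCT with sufficiently many iterations has expected cost at most $\Delta+\varepsilon$.

\paragraph{Key Components of a Soundness Proof}
A proof must show that the search learns the model and that the threshold updates do not create budget. The two tasks interact. The estimates change between decisions, so a threshold that looked feasible when it was assigned may look unfeasible one step later, and T-UCT then switches to a different update rule.

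\paragraph{Limitations of the previous proof}
The only earlier proof known to us is in Appendix A.2 of \citet{tuct}. Its Lemmas 1 and 2 establish two properties of the update, each rule by rule. Lemma 3 bounds the estimation error with high probability and takes a union bound over the search phases. Lemma 4 is a backward induction with separate error analyses for thresholds that look feasible and those that do not. A last step accounts for the failure event. Two points would need further argument along this route. The dynamics are exchanged inside the expectation of the next threshold, which calls for a bound on the thresholds. Also, the later phases start from data that depend on the number of iterations and on the trajectory being evaluated.

\paragraph{Our contributions}
We prove the same theorem from the definition of the algorithm, for real-valued costs, any discount factors, and either known or sampled transition probabilities. Three changes shorten the argument.
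\begin{enumerate}
\item \emph{One inequality for all updates.} We follow the maximum of the threshold and the least \emph{estimated} cost. Under the planner's own model, this number pays for the next step and for its own next value, with no error term (Lemma~\ref{lem:step}). This replaces both update lemmas and removes the case distinction from the induction. Of the ``unfeasible'' correction, only the sign matters.
\item \emph{One search phase.} We fix the planner's randomness in advance. T-UCT becomes an ordinary policy, and later phases merely read further along sample sequences whose averages have already settled. No union bound or failure event is needed.
\item \emph{Bounded quantities only.} We exchange the dynamics in the expectation of the actual remaining cost, which is bounded by definition. The size of the thresholds is therefore irrelevant.
\end{enumerate}
The proof also does not use the theorem that the backups compute true Pareto sets. Two ideas are retained from \citet{tuct}: the induction hypothesis has the form of their Lemma 4, and Lemma~\ref{lem:explore} fills in the infinite-visit argument from their Lemma 3.

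\paragraph{Further related work}
Treating the remaining budget as a martingale is an established technique when the model is known \citep{chowpavone,carpentier}, and budgeted MDPs \citep{boutilier} likewise carry the budget along with the state. Fixing a simulator's random numbers is the idea behind PEGASUS \citep{pegasus}. The form used here is the reward-stack model of bandit theory \citep{bandits}. Comparing two models through a bounded cost is the principle of the simulation lemma \citep{kearns}.

\section{Preliminaries}

\begin{definition}
A \emph{CMDP} $\mathcal{C}=(\states,\act,\delta,r,c,s_0)$ consists of finite sets of states and actions, transition probabilities $\delta(t\mid s,a)$, reward and cost functions $r,c\colon\states\times\act\times\states\to\mathbb{R}$, and an initial state $s_0$.
\end{definition}

\paragraph{CMDP dynamics}
Fix a horizon $T$ and discount factors $\gamma,\gamma_r\in(0,1]$ for costs and rewards. Let $H$ be the finite set of histories $h=s_0a_0\ldots a_{i-1}s_i$ of length $|h|=i\le T$ whose transitions all have positive probability. Those of length $T$ are \emph{terminal}. As an argument of $\delta$, $r$, or $c$, a history stands for its last state. A \emph{policy} $\pi$ maps histories to distributions over actions. Its remaining cost is $0$ at terminal histories, and elsewhere
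\[
\cost_\pi(h)=\E\big[c(h,a,t)+\gamma\,\cost_\pi(hat)\big],\qquad a\sim\pi(h),\quad t\sim\delta(\cdot\mid h,a).
\]

\paragraph{Problem statement}
Given a threshold $\Delta\ge0$, a policy is \emph{$\Delta$-feasible} if $\cost_\pi(s_0)\le\Delta$. For a randomized planner, the cost is also averaged over the planner's randomness. Put $m(h)=0$ at terminal histories, and elsewhere
\begin{equation}\label{eq:m}
m(h)=\min_a\sum_t\delta(t\mid h,a)\big(c(h,a,t)+\gamma\,m(hat)\big).
\end{equation}
Sums over successors always omit those of probability zero. Backward induction gives $m\le\cost_\pi$ for every $\pi$. Hence $m(s_0)\le\Delta$ whenever a $\Delta$-feasible policy exists.

\section{Threshold UCT}

We recall the algorithm of \citet{tuct}. The running threshold is denoted by $\theta$; its initial value is $\Delta$.

\paragraph{Overall structure}
The nodes of the search tree are histories. Each node stores \emph{curves} $\curve(h)$ and $\curve(h,a)$, which are finite nonempty sets of (cost, payoff) points called \emph{vertices}. Terminal nodes have $\curve(h)=\{(0,0)\}$, and curves not yet computed hold fixed default values. The planner's model $\hat\delta$ is either $\delta$ or a sample estimate of it.

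Each decision is preceded by a \emph{phase} of $n$ iterations. An iteration descends from the root, selecting actions and updating a copy of the threshold, until it expands the tree or reaches a terminal node. A new node receives an initial curve from a rollout or a predictor; these initial values will not matter. The iteration ends by backing up the curves along its path. After the phase, the agent plays an action $a$ at the root $h$, observes a state $t$, updates $\theta$, and keeps the subtree rooted at $hat$.

\paragraph{Backpropagation}
The backups, performed from the bottom up, are
\begin{align}
\curve(h,a)&=\prune\Big(\sum_t p(t\mid h,a)\big[\curve(hat)\cdot(\gamma,\gamma_r)+\{(c(h,a,t),r(h,a,t))\}\big]\Big),\label{eq:back-a}\\
\curve(h)&=\prune\Big(\bigcup_a\curve(h,a)\Big).\label{eq:back-h}
\end{align}
Sums of sets are Minkowski sums and products are coordinatewise. The operator $\prune$ deletes a point if a convex combination of the others has no larger cost and no smaller payoff. We write $p(\cdot\mid h,a)$ for the value of $\hat\delta(\cdot\mid h,a)$ at the latest backup of $\curve(h,a)$.

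\paragraph{Action selection}
During the search, each $\curve(h,a)$ is shifted by $\expl(h,a)\cdot(-1,1)$, where
\[
\expl(h,a)=C\alpha(h)\sqrt{\frac{\log N(h)}{N(h,a)+1}}.
\]
Here $N$ counts visits and $C\alpha(h)$ is an adaptive scale. Actual decisions use no shift. The union of the curves is pruned, and each remaining vertex is \emph{owned} by an action it came from.

If $\theta$ lies strictly between the costs of two consecutive vertices, one of the two is drawn so that the expected cost is $\theta$. Otherwise the vertex with cost nearest to $\theta$ is taken. The selected action $a$ is the owner of this vertex, and $\sigma$ denotes its distribution. If two different actions were mixed, $\tact$ is the cost of the drawn vertex; otherwise $\tact=\theta$. Either way, $\tact$ has mean $\theta$.

\paragraph{Threshold update}
If $hat$ is not in the tree, the new threshold is $\theta'=(\theta-c(h,a,t))/\gamma$. Otherwise, let $x$ be the point nearest to $\tact$ in the interval spanned by the costs in $\curve(h,a)$. T-UCT decomposes the best point of cost $x$ in the convex hull of $\curve(h,a)$ according to \eqref{eq:back-a}. This yields numbers $y_s$, each in the interval spanned by the costs in $\curve(has)$, with
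\begin{equation}\label{eq:split}
x=\sum_s p(s\mid h,a)\big(c(h,a,s)+\gamma y_s\big).
\end{equation}
With $B=T\max c$ and $w_t=(B-y_t)\big/\sum_s p(s\mid h,a)(B-y_s)$, the update is
\begin{equation}\label{eq:update}
\theta'=\begin{cases}
y_t&\text{if }\tact=x\quad\text{(``mixing'')},\\
y_t+(\tact-x)\,w_t/\gamma&\text{if }\tact>x\quad\text{(``surplus'')},\\
y_t-(x-\tact)\big/\big(\gamma\,p(t\mid h,a)\big)&\text{if }\tact<x\quad\text{(``unfeasible'')}.
\end{cases}
\end{equation}
These are rules (4)--(6) of \citet{tuct}, with the surplus denominator rewritten using \eqref{eq:split}.

\paragraph{Conventions}
The original pseudocode leaves some details open. We settle them in the way the original proof requires.
\begin{itemize}
\item If $\delta$ is unknown, every action selection during the search calls the simulator, and $\hat\delta(\cdot\mid s,a)$ is the empirical distribution of all answers for $(s,a)$. The descent may follow either that answer or a draw from $\hat\delta$.
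\item The scale $C\alpha(h)$ is bounded away from zero. The original Lemma 3 tacitly relies on a nonvanishing bonus, and Appendix~\ref{app:example} shows that the theorem can fail without one.
\item As described above, ties between actions go to the owner of an unpruned vertex, and \eqref{eq:split} uses the probabilities with which the curve was computed.
\end{itemize}

\paragraph{Theoretical analysis}
The following is Theorem 1 of \citet{tuct}, with ``some $n$'' strengthened to ``all sufficiently large $n$''. We prove it in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Suppose that a CMDP admits a $\Delta$-feasible policy, and let $\varepsilon>0$. For all sufficiently large $n$, T-UCT with $n$ iterations per decision is $(\Delta+\varepsilon)$-feasible.
\end{theorem}

\section{Conclusion and Future Work}

The soundness of T-UCT follows from a one-step budget inequality and from exhaustive exploration in the first phase. Payoffs play no part in the budget argument. It applies unchanged to any nonnegative surplus weights of mean one, and to any ``unfeasible'' rule with $\theta'\le y_t$. Like the original proof, ours waits for the whole tree to be explored and gives no useful bound on $n$. A guarantee for partially explored trees would be a natural next step.

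\begin{thebibliography}{9}

\bibitem[Boutilier and Lu(2016)]{boutilier}
Boutilier, C.; and Lu, T. 2016. Budget Allocation Using Weakly Coupled, Constrained Markov Decision Processes. In \emph{UAI}, 52--61.

\bibitem[Carpentier et~al.(2022)]{carpentier}
Carpentier, P.; Chancelier, J.-P.; and De Lara, M. 2022. Time Consistency for Multistage Stochastic Optimization Problems under Constraints in Expectation. arXiv:2208.13522.

\bibitem[Chow and Pavone(2015)]{chowpavone}
Chow, Y.; and Pavone, M. 2015. A Time Consistent Formulation of Risk Constrained Stochastic Optimal Control. arXiv:1503.07461.

\bibitem[Kearns and Singh(2002)]{kearns}
Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. \emph{Machine Learning}, 49: 209--232.

\bibitem[Kocsis and Szepesv\'ari(2006)]{uct}
Kocsis, L.; and Szepesv\'ari, C. 2006. Bandit Based Monte-Carlo Planning. In \emph{ECML}, 282--293.

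\bibitem[Kure\v{c}ka et~al.(2025)]{tuct}
Kure\v{c}ka, M.; Nevyho\v{s}t\v{e}n\'y, V.; Novotn\'y, P.; and Un\v{c}ovsk\'y, V. 2025. Threshold UCT: Cost-Constrained Monte Carlo Tree Search with Pareto Curves. In \emph{AAAI}. Version with appendix: arXiv:2412.13962.

\bibitem[Lattimore and Szepesv\'ari(2020)]{bandits}
Lattimore, T.; and Szepesv\'ari, C. 2020. \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Ng and Jordan(2000)]{pegasus}
Ng, A.~Y.; and Jordan, M. 2000. PEGASUS: A Policy Search Method for Large MDPs and POMDPs. In \emph{UAI}, 406--415.

\bibitem[Williams(1991)]{williams}
Williams, D. 1991. \emph{Probability with Martingales}. Cambridge University Press.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Necessity of a Nonvanishing Bonus}\label{app:example}

This example explains the second convention and is not used in the proof. Let $T=1$ and $\Delta=1/2$, let all rewards be zero, and let $\delta$ be estimated from samples. Action $a$ costs $0$ or $1$ with equal probability, so it is feasible. Action $b$ always costs $3/4$. Suppose that expanding the root tries each action once, and that $\alpha(h)$ is the range of the stored curve $\curve(h)$, with no positive lower bound.

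With probability $1/2$, the first sample of $a$ costs $1$. Then $\curve(s_0)=\{(3/4,0)\}$, the bonus is zero, and $b$ is selected from then on. The expected cost is thus at least $\frac12\cdot\frac34+\frac12\cdot\frac12=\frac58$, however long the search runs.

\subsection{Proofs}\label{app:proofs}

If $\max c\le0$, every policy is $\Delta$-feasible, so assume $\max c>0$. Call the tree \emph{complete} if it contains all extensions of its root in $H$ and \eqref{eq:back-a}--\eqref{eq:back-h} hold at all its nonterminal nodes. A complete tree stays complete, because an iteration changes curves only along its path and backs them up from the bottom.

Let $\mu(h)$ and $\mu(h,a)$ be the least costs in $\curve(h)$ and $\curve(h,a)$. Pruning preserves the least cost, so in a complete tree
\begin{equation}\label{eq:mu}
\mu(h)=\min_a\mu(h,a)=\min_a\sum_t p(t\mid h,a)\big(c(h,a,t)+\gamma\,\mu(hat)\big),
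\end{equation}
with $\mu=0$ at terminal nodes. The backups also show that no cost in $\curve(h)$ exceeds $(T-|h|)\max c$.

\begin{lemma}\label{lem:step}
Suppose the agent acts at $h$ with a complete tree and any threshold $\theta\in\mathbb{R}$. Then, for $a\sim\sigma$ and $t\sim p(\cdot\mid h,a)$,
\[
\E\big[c(h,a,t)+\gamma\max\{\theta',\mu(hat)\}\big]\le\max\{\theta,\mu(h)\}.
\]
\end{lemma}

\begin{proof}
Fix $a$. We have $\mu(hat)\le y_t<B$, so the weights $w_t$ are positive with mean one, and every line of \eqref{eq:update} satisfies
\[
\gamma\max\{\theta',\mu(hat)\}\le\gamma y_t+(\tact-x)^+\,w_t,
\]
where $z^+=\max\{z,0\}$. Add $c(h,a,t)$ and average over $t$. By \eqref{eq:split} and the definition of $x$, the result is at most
\[
x+(\tact-x)^+=\max\{\tact,\mu(h,a)\}.
\]
If $\theta<\mu(h)$, the cheapest vertex is selected and $\tact=\theta$, so this maximum is $\mu(h)$. Otherwise $a$ owns a vertex of cost at most $\tact$, so the maximum is $\tact$, whose mean is $\theta$.
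\end{proof}

The next proof uses the conditional Borel--Cantelli lemma \citep[Section 12.15]{williams}: if events $E_k$ are adapted to a filtration $(\mathcal{F}_k)$, then infinitely many of them occur almost surely on the event $\sum_k\mathbb{P}(E_k\mid\mathcal{F}_{k-1})=\infty$.

\begin{lemma}\label{lem:explore}
If the first phase runs forever, then almost surely every action is selected infinitely often at every nonterminal $h\in H$.
\end{lemma}

\begin{proof}
As $H$ is finite, the tree eventually stops growing. All curves arise from finitely many initial ones through at most $T$ levels of backups, so they stay in a bounded set.

Suppose that a nonterminal $h$ is visited infinitely often, as the root is. Some action $a$ is selected there infinitely often. If an action $b$ were selected only finitely often, we would have
\[
\expl(h,b)-\expl(h,a)=C\alpha(h)\sqrt{\log N(h)}\,\Big(\frac1{\sqrt{N(h,b)+1}}-\frac1{\sqrt{N(h,a)+1}}\Big)\longrightarrow\infty.
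\]
From some point on, every shifted vertex of $a$ would be dominated by one of $b$ and pruned, so $a$ would never be selected again. This contradiction shows that every action $b$ is selected infinitely often at $h$. By the strong law of large numbers, the conditional probability that a selection of $b$ leads to $t$ tends to $\delta(t\mid h,b)$. By Borel--Cantelli, every child $hbt\in H$ is almost surely visited infinitely often. Induction on $|h|$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Fixing the seed.} Draw all randomness of the search in advance. For each $(s,a)$, take an i.i.d.\ sequence from $\delta(\cdot\mid s,a)$ whose $k$-th term answers the $k$-th simulator call for $(s,a)$. Take one more sequence for the planner's other internal choices. This \emph{seed} is the same for all $n$, and is independent of the randomness used to draw the actual actions and transitions. Given the seed and $n$, the history $h$ played so far determines the tree, the threshold $\theta_h$, and $\sigma$. So T-UCT is a policy $\pi_n$.

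For almost every seed, the conclusion of Lemma~\ref{lem:explore} holds and the empirical distributions of the sample sequences converge to $\delta$. Fix such a seed. The first phase consists of the first $n$ iterations of the endless one. For large $n$, it therefore leaves a complete tree, and its final counts $N(h,a)$ tend to infinity with $n$. From then on, each $p(\cdot\mid h,a)$ is either exact or the empirical distribution of a prefix at least as long as that count. Hence there are numbers $\eta_n\to0$ such that, at every decision of every play and throughout the current tree,
\begin{equation}\label{eq:close}
\|p(\cdot\mid h,a)-\delta(\cdot\mid h,a)\|_1\le\eta_n
\qquad\text{and}\qquad
|\mu(h)-m(h)|\le\eta_n .
\end{equation}
The second bound holds because \eqref{eq:mu} is the finite recursion \eqref{eq:m} with $p$ in place of $\delta$, and its solution is continuous in $p$. For large $n$, the distributions $p$ and $\delta$ also have the same supports.

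\emph{Bounding the cost.} Take such a large $n$. Put $K=T\max|c|$ and $e_i=(T-i)(K+2)\eta_n$. We claim that every history $h$ reached by $\pi_n$ with positive probability satisfies
\begin{equation}\label{eq:claim}
\cost_{\pi_n}(h)\le\max\{\theta_h,m(h)\}+e_{|h|}.
\end{equation}
This holds at terminal histories, where $\cost_{\pi_n}=m=0$. Let $|h|=i<T$ and assume the claim for length $i+1$. Take $\sigma$, $p$, and $\mu$ at the moment of the decision at $h$, and let $\E_q$ average over $a\sim\sigma$ and $t\sim q(\cdot\mid h,a)$. Then
\begin{align*}
\cost_{\pi_n}(h)&=\E_\delta\big[c(h,a,t)+\gamma\,\cost_{\pi_n}(hat)\big]\\
&\le\E_p\big[c(h,a,t)+\gamma\,\cost_{\pi_n}(hat)\big]+K\eta_n\\
&\le\E_p\big[c(h,a,t)+\gamma\max\{\theta_{hat},\mu(hat)\}\big]+(K+1)\eta_n+e_{i+1}\\
&\le\max\{\theta_h,m(h)\}+(K+2)\eta_n+e_{i+1}.
\end{align*}
Each inequality uses \eqref{eq:close}. In addition, the first uses that the integrand is at most $K$ in absolute value, the second uses the induction hypothesis, and the third uses Lemma~\ref{lem:step}. This proves \eqref{eq:claim}.

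At $s_0$ we have $\theta_{s_0}=\Delta\ge m(s_0)$. Thus $(\cost_{\pi_n}(s_0)-\Delta)^+\to0$ for almost every seed. This quantity never exceeds $K$, so by bounded convergence its mean over the seed is at most $\varepsilon$ for all sufficiently large $n$.
\end{proof}

\end{document}
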